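# Posterior contraction for hidden Gibbs processes and the Rényi information of the noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** McGoff, Mukherjee and Nobel proved that Bayesian posteriors are consistent for hidden Gibbs processes whose potentials form a compact family in a Hölder space. We determine how far this conclusion can be quantified for properly specified binary processes observed through a known symmetric memoryless channel. Error is measured by the relative entropy rate between observed processes. We find an explicit exponent $\gamma_*$, depending on the Hölder exponent and the channel, with two properties. Every such family carries a prior whose posterior contracts at rate $n^{-\gamma}$ for all $\gamma<\gamma_*$. For each $\gamma>\gamma_*$ there is a family on which no procedure attains the rate $n^{-\gamma}$. The formula for $\gamma_*$ has two branches, which meet at $\gamma_*=1/2$. For smooth potentials it involves only the maximal correlation of the channel. For rough potentials it involves a Rényi information of the channel, and the extremal families are built from random codes. In this second regime, unless the channel is noiseless, potentials of small Hölder norm can be learned with a strictly better exponent.

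## 1. Introduction

This paper concerns the speed at which a Gibbs process can be learned from one noisy trajectory. McGoff, Mukherjee and Nobel [14] showed that posterior distributions over families of Gibbs measures concentrate near the minimizers of a rate function $V$. From this they deduced posterior consistency for hidden Gibbs processes. Their theorems treat fixed neighborhoods of the minimizers, and one would like to replace these by the shrinking sets $\{V\le \min V+n^{-\gamma}\}$.

For binary processes in symmetric memoryless noise, we find the supremum of the exponents $\gamma$ for which this can be done, with a suitable prior, for every model family of a given Hölder regularity. The answer reflects the fact that a Gibbs measure can behave like an error-correcting code. Its short-range interactions can then protect its long-range interactions from the noise, so that more of them remain visible and must be learned.

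### 1.1. Model families

Let $\mathcal X=\{\pm1\}^{\mathbb Z}$, with shift $S$ and metric $d(x,x')=2^{-\min\{|i|:\,x_i\ne x_i'\}}$. Fix $r>0$, and let $C^r(\mathcal X)$ be the space of functions with finite norm
$$\|f\|_r=\sup|f|+\sup_{x\ne x'}\frac{|f(x)-f(x')|}{d(x,x')^r}.$$
For a stationary measure $\mu$ and a finite word $x$, we write $\mu(x)$ for the measure of the corresponding cylinder.

By [4], each $f\in C^r(\mathcal X)$ has a unique *Gibbs measure*. This is the stationary probability measure $\mu$ such that, for some constant $\mathcal P$, the quantity
$$\log\mu(x_0^{n-1})-\sum_{i=0}^{n-1}f(S^ix)+n\mathcal P$$
is bounded in $n$ and $x$.

As in [14], a *regular family* is a continuous map $\theta\mapsto f_\theta$ from a compact metric space $\Theta$ to $C^r(\mathcal X)$. All regular families below have the same exponent $r$. We call $\sup_\theta\|f_\theta\|_r$ the *norm* of the family, and we denote the Gibbs measure of $f_\theta$ by $\mu_\theta$.

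### 1.2. Observed system

Let $m$ be a symmetric Borel probability measure on $\mathcal U=[-1,1]$ such that
$$v=\int u^2\,dm(u)>0.$$
Given a hidden sequence $X\sim\mu_\theta$, the observations $Y_i$ are independent, and $Y_i$ has density $u\mapsto 1+X_iu$ with respect to $m$. This is the usual normal form of a binary-input symmetric channel; Section 1.5 gives examples. The measure $m$ is fixed and known.

For $x\in\{\pm1\}^n$, $y\in\mathcal U^n$ and $c:\{\pm1\}^n\to\mathbb R$, put
$$W(y\mid x)=\prod_{i=1}^n(1+x_iy_i),\qquad cW(y)=\sum_xc(x)W(y\mid x).$$
The density of $Y_1^n$ is $p_\theta=\mu_\theta W$, which is everywhere positive. We write $dm$ for integration against any power of $m$, and $\mathbb P_\theta$ for the law of the observations.

### 1.3. Inference

We suppose that the observations have law $\mathbb P_{\theta^*}$ for some $\theta^*\in\Theta$. A prior $\Pi_0$ gives the posterior
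$$\Pi_n(F\mid Y_1^n)=\frac1{Z_n}\int_Fp_\theta(Y_1^n)\,d\Pi_0(\theta),\qquad Z_n=\int_\Theta p_\theta(Y_1^n)\,d\Pi_0(\theta).$$
We measure error by the relative entropy rate
$$D(\theta^*:\theta)=\lim_n\frac1n\,\mathbb E_{\theta^*}\log\frac{p_{\theta^*}(Y_1^n)}{p_\theta(Y_1^n)},$$
which exists by Lemma 3 and does not depend on the parametrization. When the channel meets the hypotheses of [14, Theorem 4], the proof of that theorem shows that
$$D(\theta^*:\theta)=V(\theta)-\min V.$$

**Definition 1.** A prior *attains* the exponent $\gamma$ if for every $\theta^*\in\Theta$,
$$\Pi_n\bigl(\{\theta:D(\theta^*:\theta)\le n^{-\gamma}\}\mid Y_1^n\bigr)\to1\qquad\mathbb P_{\theta^*}\text{-a.s.}$$
A regular family *excludes* the exponent $\gamma$ if for every sequence of Markov kernels $Q_n$ from $\mathcal U^n$ to $\Theta$, there is $\theta^*\in\Theta$ such that
$$Q_n\bigl(\{\theta:D(\theta^*:\theta)\le n^{-\gamma}\}\mid Y_1^n\bigr)\to0\qquad\mathbb P_{\theta^*}\text{-a.s.}$$

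The kernels $Q_n$ may be posteriors for any prior, Gibbs posteriors computed from $Y_1^n$ with any loss and temperature, or point estimators. The parameter $\theta^*$ at which they fail does not depend on $n$.

### 1.4. Main results

For $s>0$, let $\Psi_0(s)=\log(1+v^s)$ and
$$\Psi(s)=\begin{cases}\log(1+v^s),& s\le1,\\[1mm] s\log\displaystyle\int(1+u)^{1+1/s}\,dm(u),& s\ge1.\end{cases}$$
The two expressions agree at $s=1$. The second is the logarithm of the $L^{1/s}$ mean of $1+u$ under the probability measure $(1+u)\,dm$. Thus $\Psi$ and $\Psi_0$ are positive, continuous and nonincreasing. Let $s_*$ and $s_0$ be the unique solutions of
$$\Psi(s_*)=s_*\,r\log2,\qquad \Psi_0(s_0)=s_0\,r\log2,\tag{1}$$
and set
$$\gamma_*=\frac1{1+s_*},\qquad\gamma_0=\frac1{1+s_0}.$$

Our first result limits any quantitative form of the consistency theorem.

**Theorem 1.** *For every $\gamma>\gamma_*$, there is a regular family in $C^r(\mathcal X)$ that excludes $\gamma$.*

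The second shows that this limit is exact.

**Theorem 2.** *Every regular family in $C^r(\mathcal X)$ has a fully supported prior that attains every $\gamma<\gamma_*$.*

The third describes families close to the fair coin.

**Theorem 3.**

1. *For every $\gamma<\gamma_0$ there is $M_0>0$ such that every regular family of norm at most $M_0$ has a fully supported prior that attains $\gamma$.*
2. *Every $\gamma>\gamma_0$ is excluded by regular families of arbitrarily small norm.*
3. *If $2^r<1+v<2$, then $\gamma_*<\gamma_0$. Otherwise $\gamma_*=\gamma_0$.*

**Remark 1** (The two regimes). If $2^r\ge1+v$, then $\gamma_*\ge1/2$, and the channel enters only through $v$. This is its squared maximal correlation under a uniform input.

If $2^r<1+v$, then $\gamma_*<1/2$, and (1) reads
$$I_{1/(1-\gamma_*)}=\frac{1-\gamma_*}{\gamma_*}\,r\log2 .$$
Here $I_\alpha$ is the Rényi divergence of order $\alpha$ of the joint law of a uniform input and its output from the product of the marginals. In particular, $\gamma_*\sim r/\mathsf C$ as $r\to0$, where $\mathsf C$ is the Shannon capacity of the channel in bits.

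**Remark 2** (Dependence on the norm). In classical density estimation, the radius of a Hölder ball affects only the constant in the optimal rate. Theorem 3 shows that here it can affect the exponent. In particular, when $2^r<1+v<2$, Theorem 1 cannot be proved by small perturbations of the fair coin.

**Remark 3** (Scope). We identify exponents and do not track factors $n^{o(1)}$. The family in Theorem 1 depends on $\gamma$, and the prior in Theorem 2 depends on the family. The object being learned is the law of the observed process. Noise makes that law simpler, so $\gamma_*\ge r/(1+r)$, with equality only when $v=1$.

### 1.5. Examples of channels

**Example 1** (Bit flips). Suppose each symbol is flipped with probability $q\in(0,1/2)$. After rescaling the output, $m$ is uniform on $\{\pm(1-2q)\}$. Then $v=(1-2q)^2$, and for $s\ge1$,
$$\Psi(s)=\log2+s\log\bigl(q^{1+1/s}+(1-q)^{1+1/s}\bigr).$$
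For $q=1/4$ and $r\approx0.131$ one finds $\gamma_*=1/3$ and $\gamma_0\approx0.41$. The noiseless exponent at this $r$ is about $0.12$.

**Example 2** (Gaussian noise). Suppose we observe $X_i+\sigma\xi_i$, where the $\xi_i$ are independent standard normal variables. Applying the injective map $z\mapsto\tanh(z/\sigma^2)$ puts the channel in our form, with $m$ the law of the output under a uniform input.

**Example 3** (Erasures and direct observations). Suppose each symbol is revealed with probability $v$ and otherwise replaced by $0$. Then $\Psi(s)=s\log(1-v+v2^{1/s})$ for $s\ge1$. The case $v=1$ is the setting of [14, Theorem 3], and there $\gamma_*=r/(1+r)$.

## 2. Connections to previous work

Consistency for noisily observed Gibbs measures was established for maximum likelihood in [15] and for posteriors in [14]. Su and Mukherjee [18] treated other processes by large deviations methods. Lopes, Lopes and Varandas [12] proved, for direct observations of finite-dimensional families, that the posterior mass outside a fixed neighborhood of the truth decays exponentially. These results do not address shrinking neighborhoods in infinite-dimensional families.

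The closest quantitative results known to us come from universal compression and prediction. Wu, Hosseini and Santhanam [19] studied directly observed binary chains with continuity rate $2^{-ck}$, and found redundancy of order $n^{1/(2c+1)}$ up to logarithmic factors. With $c=r/2$ this corresponds to $\gamma_*=r/(1+r)$, so the noiseless exponent should be credited to them. Han, Jiang and Wu [10] found the optimal prediction risk for hidden Markov models, which has order $(\log n)/n$ for fixed finite state and observation spaces. We know of no earlier determination of the exponent for Hölder potentials in the presence of noise.

The passage from metric entropy to statistical rates in Section 6 uses established ideas. These are Le Cam–Birgé tests and priors on finite nets [8, 9], the global entropy method of Yang and Barron [20], and lower bounds at almost every parameter as in Barron and Hengartner [2]. Our main work is to compute the entropy exponent.

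That computation also borrows several tools. Lemma 2 combines Markov approximation with Birkhoff contraction, in the manner of Chazottes and Ugalde [6]. Lemma 4 is a quadratic form of the comparison with erasure channels due to Polyanskiy and Wu [16]; see also [13]. Singular values of conditional expectation operators, including those of the binary symmetric channel with uniform input, are studied in [5]. Truncation of the information density is standard in channel resolvability [11]. Lemma 7 uses Shannon's random codes with tilted noise, in a regime related to the strong converse [1].

## 3. Technical preliminaries

Put $\kappa=2^{-r/2}$. The letters $C$ and $c$, when used for constants, denote positive numbers that may change from line to line. They do not depend on word lengths, the sample size, or the accuracies $\delta$ and $\epsilon$. Intervals are intervals of integers.

### 3.1. Interval interactions

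A stationary measure $\mu$ that is positive on all words can be written as
$$\mu(x_1^n)=2^{-n}\exp\sum_{I\subset[1,n]}g_{|I|}(x_I),\tag{2}$$
where $I$ runs over nonempty intervals and
$$e^{g_1(x_1)}=2\mu(x_1),\qquad e^{g_k(x_1^k)}=\frac{\mu(x_1^k)\,\mu(x_2^{k-1})}{\mu(x_1^{k-1})\,\mu(x_2^k)}\quad(k\ge2).$$
Here the empty word has measure one. Let $\mathcal G(M)$ be the set of such measures with $|g_k|\le M\kappa^k$ for all $k$.

**Lemma 1.** *There is a constant $C_r$ such that the Gibbs measure of every $f\in C^r(\mathcal X)$ lies in $\mathcal G(C_r\|f\|_r)$.*

*Proof.* Replace the coordinates outside $[-j,j]$ by $1$ and take successive differences in $j$. This gives $f=\sum_{j\ge0}f_j$, where $f_j$ depends on $x_{-j}^j$ and $|f_j|\le2^{-rj}\|f\|_r$.

By uniqueness of one-dimensional Gibbs states [17, Chapter 5], the Gibbs measure is the limit of the measures on $\{\pm1\}^{[-N,N]}$ proportional to $\exp\sum f_j(S^ix)$. The sum is over windows $[i-j,i+j]\subset[-N,N]$.

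Delete the terms whose windows contain $[1,k]$. Their sum is bounded by
$$\Delta=\|f\|_r\sum_{2j+1\ge k}(2j+2-k)2^{-rj}\le C\|f\|_r\kappa^k,$$
where $C$ depends only on $r$. Hence every probability changes by a factor in $[e^{-2\Delta},e^{2\Delta}]$. If $k\ge2$, the deletion makes $x_1$ and $x_k$ independent given $x_2^{k-1}$. If $k=1$, it makes $x_1$ uniform. In both cases the expression defining $e^{g_k}$ becomes $1$, so $|g_k|\le8\Delta$. ∎

In the rest of this section $M$ is fixed, and $B=M\sum_kk\kappa^k$. For $\mu\in\mathcal G(M)$, formula (2) gives
$$e^{-B}\le\frac{\mu(xx')}{\mu(x)\mu(x')}\le e^B.\tag{3}$$
It also shows that the conditional probability of either value of a coordinate, given any others, is at least $(1+e^{2B})^{-1}$.

### 3.2. Loss of memory

**Lemma 2.** *There are numbers $\psi_N=Ce^{-c\sqrt N}$ with the following property. Let $\mu\in\mathcal G(M)$ and $y\in\mathcal U^N$. For words $\xi,\zeta$ of any fixed lengths, put*
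$$Z(\xi,\zeta)=\sum_{x\in\{\pm1\}^N}\mu(\xi x\zeta)W(y\mid x).$$
*Then the probability distribution proportional to $Z$ is within a factor $e^{\pm\psi_N}$ of the product of its marginals.*

*Proof.* It suffices to prove
$$\left|\log\frac{Z(\xi,\zeta)Z(\xi',\zeta')}{Z(\xi,\zeta')Z(\xi',\zeta)}\right|\le\psi_N,\tag{4}$$
since we may then clear denominators and sum over $\xi'$ and $\zeta'$. By continuity we may assume that all $|y_i|<1$.

Terms of (2) that lie inside $\xi$ or inside $\zeta$ cancel in (4). Let $k=\lfloor\sqrt N\rfloor$, and delete the other terms of length greater than $k$. This changes the left side of (4) by at most $4M\sum_{j>k}(N+j)\kappa^j$.

Cut the middle $N$ sites into $k$ blocks of length at least $k$. The matrix that remains is a product $A_0D_1A_1\cdots D_kA_k$. The $D_i$ are positive diagonal matrices, and the $A_i$ have entries in $[e^{-B},e^B]$.

In Hilbert's projective metric each $D_i$ is an isometry, and each $A_i$ has image of diameter at most $4B$. By Birkhoff's theorem [3], each $A_i$ therefore contracts distances by the factor $\tanh B$. The logarithmic cross ratios of the product are thus at most $4B(\tanh B)^k$. ∎

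Taking $y=0$ gives a mixing estimate for $X$, which passes to $Y$. By iteration we obtain the following fact.

> **(Mix)** The joint law of $k$ blocks of observations, separated by gaps of length $N$, is at most $e^{k\psi_N}$ times the product of their laws.

### 3.3. Divergence rates and Hellinger distance

For $\mu,\mu'\in\mathcal G(M)$, let $p=\mu W$ and $p'=\mu'W$. On $\mathcal U^n$ define
$$K_n=\int p\log\frac p{p'}\,dm,\qquad H_n^2=\int\bigl(\sqrt p-\sqrt{p'}\bigr)^2dm.$$

**Lemma 3.** *The limit $D=\lim K_n/n$ exists. Uniformly over $\mathcal G(M)$, for all $n,L,N\ge1$:*

- *(a) $|K_n-nD|\le2B$;*
- *(b) $H_L^2\le(L+N)D+\psi_N$;*
- *(c) $D\le CH_{N+1}^2+2\psi_N$.*

*Proof.* Inequality (3) passes to $p$ and $p'$. Hence $|K_{n+n'}-K_n-K_{n'}|\le2B$, which gives the limit and (a).

For (b), retain $k$ blocks of length $L$ separated by gaps of length $N$. Apply data processing, then (Mix) for $\mu'$, and then superadditivity of relative entropy with respect to a product measure. This gives
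$$K_{k(L+N)}\ge kK_L-k\psi_N.$$
Divide by $k$, let $k\to\infty$, and use $H_L^2\le K_L$.

For (c), apply Lemma 2 with $\zeta$ a single symbol. Under either measure, the conditional density of $Y_n$ given $Y_1^{n-1}$ is within a factor $e^{\pm\psi_N}$ of its conditional density given $Y_{n-N}^{n-1}$. By the chain rule,
$$D\le K_{N+1}-K_N+2\psi_N.$$

The conditional densities of $Y_{N+1}$ given $Y_1^N$ take values in $[c,2]$. Their relative entropy is therefore at most a constant times their squared Hellinger distance. By the triangle inequality in $L^2(m)$, the $p$-average of that squared distance is at most $(H_{N+1}+H_N)^2\le4H_{N+1}^2$. ∎

By (a), the function $D(\cdot:\cdot)$ on a regular family is a uniform limit of continuous functions, and so it is continuous.

### 3.4. Three standard facts

**(F1)** A set containing at least half of $\{\pm1\}^d$ contains at least $\frac12e^{d/8}$ vectors at pairwise Hamming distance at least $d/4$. This follows from greedy selection and Hoeffding's inequality.

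**(F2)** The unit ball of a $d$-dimensional Euclidean space can be covered by at most $(1+2/\delta)^d$ balls of radius $\delta$.

**(F3)** Let $P,Q$ be probability measures at Hellinger distance $H$. There is a test of $P$, based on $k$ independent samples, whose error probability is at most $e^{-ckH^2}$ under $P$ and under every alternative within distance $H/4$ of $Q$. Here $c$ is universal [9, Appendix D].

## 4. The conditional expectation operator

We now bound the number of functions of $L$ hidden symbols that remain visible through the noise. The bound must hold for arbitrarily dependent inputs.

Let $X$ have a fully supported law $\pi$ on $\{\pm1\}^L$, and let $Y$ be its output. Define
$$T:L^2(\pi)\to L^2(\pi W\,dm),\qquad Tw(y)=\mathbb E[w(X)\mid Y=y].$$
The kernel of $T$ with respect to $\pi$ is $\omega(x,y)=W(y\mid x)/\pi W(y)$.

**Proposition 4.** *For all $s,\delta>0$, the set $\{Tw:|w|\le1\}$ lies within distance $2\delta$ of a linear subspace of dimension at most $\delta^{-2s}e^{L\Psi(s)}$. If $\pi$ is uniform, then $\Psi$ may be replaced by $\Psi_0$.*

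The proof rests on two lemmas. For $A\subset[1,L]$, let $\chi_A(x)=\prod_{i\in A}x_i$, and let $P_A$ be the orthogonal projection of $L^2(\pi)$ onto the functions of $x_A$. In the first lemma, each coordinate may have its own symmetric channel, with parameter $v_i\in[0,1]$.

**Lemma 4.** *Let $q_A=\prod_{i\in A}v_i\prod_{i\notin A}(1-v_i)$. Then $T^*T\le\sum_Aq_AP_A$ as quadratic forms. In particular, the Hilbert–Schmidt norm satisfies $\|T\|_{HS}^2\le\prod_i(1+v_i)$.*

*Proof.* Suppose first that $X$ is a single sign with mean $b\in(-1,1)$. Then $\mathbb E[X\mid Y=u]=(b+u)/(1+bu)$. By the symmetry of $m$,
$$\operatorname{Var}\mathbb E[X\mid Y]=(1-b^2)^2\int\frac{u^2}{1-b^2u^2}\,dm\le v\operatorname{Var}X.$$

Now let $\mathcal F$ be generated by some of the inputs and outputs at sites other than $i$. Given $\mathcal F$, the function $\mathbb E[w\mid\mathcal F,X_i]$ is affine in $X_i$. Applying the last inequality conditionally on $\mathcal F$ gives
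$$\|\mathbb E[w\mid\mathcal F,Y_i]\|^2\le(1-v_i)\|\mathbb E[w\mid\mathcal F]\|^2+v_i\|\mathbb E[w\mid\mathcal F,X_i]\|^2.$$
Use this for $i=1,\dots,L$ in turn. The last assertion follows by taking traces, since $\operatorname{tr}P_A=2^{|A|}$. ∎

The next lemma says that, for orders between one and two, dependence among the inputs cannot raise the Rényi information above its value for uniform inputs.

**Lemma 5.** *For $0<t\le1$,*
$$\mathbb E\,\omega(X,Y)^t\le\Bigl(\int(1+u)^{1+t}dm\Bigr)^L.$$

*Proof.* Under $m^L$, write $y_i=\sigma_i\rho_i$. Here $\rho_i=|y_i|$, and the $\sigma_i$ are independent fair signs, independent of $\rho$. Let $\langle\cdot\rangle$ denote the average over $\sigma$. For $\tau\in[0,1]^L$ put
$$h_\tau(\sigma)=\sum_x\pi(x)\prod_i(1+\tau_ix_i\sigma_i),$$
so that $\langle h_\tau\rangle=1$.

Define $a(\rho)=\frac12[(1+\rho)^{1+t}+(1-\rho)^{1+t}]$, and choose $\tau_i$ so that
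$$(1\pm\rho_i)^{1+t}=a(\rho_i)(1\pm\tau_i).$$
Since $0<t\le1$, we have $\rho_i\le\tau_i\le2\rho_i/(1+\rho_i^2)$. With this choice,
$$\mathbb E\,\omega^t=\int\prod_ia(\rho_i)\,\langle h_\tau h_\rho^{-t}\rangle\,dm.$$
Hölder's inequality gives $\langle h_\tau h_\rho^{-t}\rangle\le\langle h_\tau/h_\rho\rangle^t$. It therefore suffices to show that $\langle h_\tau/h_\rho\rangle\le1$.

This expression is affine in each $\tau_i$. We may thus assume that $\tau_i=2\rho_i/(1+\rho_i^2)$ on some set $A$, and that $\tau_i=\rho_i$ off $A$. Fix the signs off $A$, and let $\pi'$ be the conditional law of $X_A$ given the outputs off $A$. Then $\pi'$ is fully supported, and
$$\frac{h_\tau}{h_\rho}=\prod_{i\in A}(1+\rho_i^2)^{-1}\cdot\frac{\sum_{x_A}\pi'(x_A)W(y_A\mid x_A)^2}{\pi'W(y_A)}.$$
The average of the last fraction over $\sigma_A$ is $\|T\|_{HS}^2$ for the input law $\pi'$ and the channels $\frac12(\delta_{\rho_i}+\delta_{-\rho_i})$. By Lemma 4, it is at most $\prod_{i\in A}(1+\rho_i^2)$. ∎

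*Proof of Proposition 4.* Suppose first that $s\ge1$. Put $t=1/s$ and $d=\delta^{-2s}e^{L\Psi(s)}$. Lemma 5 says that $\mathbb E\,\omega^t\le\delta^2d^t$. Write $T=T'+T''$, with kernels $\omega\mathbf 1_{\omega\le d}$ and $\omega\mathbf 1_{\omega>d}$.

If $|w|\le1$, then $|T''w|\le\mathbb P(\omega>d\mid Y)\le1$. Hence
$$\|T''w\|^2\le\mathbb P(\omega>d)\le\delta^2.$$
We also have
$$\|T'\|_{HS}^2=\mathbb E[\omega\mathbf 1_{\omega\le d}]\le d^{1-t}\,\mathbb E\,\omega^t\le d\delta^2.$$
So at most $d$ singular values of $T'$ exceed $\delta$. The corresponding singular vectors in the range span the required subspace.

Suppose next that $s\le1$. Let $\mathcal A=\{A:v^{|A|}>\delta^2\}$, and let $Q$ be the projection onto the orthogonal complement of $\{\chi_A:A\in\mathcal A\}$ in $L^2(\pi)$. The range of $P_A$ is spanned by the $\chi_{A'}$ with $A'\subset A$. Therefore
$$\operatorname{tr}(QP_AQ)\le\operatorname{rank}(QP_A)\le\#\{A'\subset A:A'\notin\mathcal A\}.$$
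Since $\sum_{A\supset A'}q_A=v^{|A'|}$, Lemma 4 gives $\|TQ\|_{HS}^2\le\sum_{A\notin\mathcal A}v^{|A|}$.

Take the span of the functions $T\chi_A$ for $A\in\mathcal A$, together with the singular vectors in the range of $TQ$ whose singular values exceed $\delta$. Every $Tw$ with $\|w\|\le1$ is within $\delta$ of this space. Its dimension is at most
$$\sum_A\min\bigl(1,v^{|A|}\delta^{-2}\bigr)\le\delta^{-2s}(1+v^s)^L.$$

Finally, suppose that $\pi$ is uniform. Then $T\chi_A=\prod_{i\in A}y_i$, so the singular values of $T$ are the numbers $v^{|A|/2}$. For every $s>0$, at most $\delta^{-2s}(1+v^s)^L$ of them exceed $\delta$. ∎

## 5. Metric entropy of hidden Gibbs processes

In this section we identify $s_*$ as the critical entropy exponent of regular families. We treat the lower bound first.

**Definition 2.** A regular family satisfies $\mathrm{Cov}(s)$ if there is a constant $C$ with the following property. For every $\epsilon\in(0,1)$, the set $\Theta$ has a partition into at most $\exp(C\epsilon^{-s})$ cells, such that $D(\theta:\theta')\le\epsilon$ whenever $\theta$ and $\theta'$ share a cell.

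It satisfies $\mathrm{Pack}(s)$ if there is a probability measure $\lambda$ on $\Theta$ such that, for all small $\epsilon$,
$$\sup_\theta\lambda\{\theta':D(\theta':\theta)\le\epsilon\}\le\exp(-\epsilon^{-s}).$$

### 5.1. Lower bound

**Proposition 5.** *If $0<s<s_*$, then some regular family satisfies $\mathrm{Pack}(s)$. If $0<s<s_0$, then there are such families of arbitrarily small norm.*

We first construct many well separated perturbations of a single long marginal. We then assemble them into stationary measures.

**Definition 3.** Let $R>0$ and $E\ge0$. The pair $(R,E)$ is *admissible* if for each $\eta>0$ there are an integer $\ell$ and a locally constant potential $f^\circ$, with Gibbs measure $\mu^\circ$, such that the following holds. For every large multiple $L$ of $\ell$, there is a finite set $\mathcal C_L$ of functions on $\{\pm1\}^L$ with
$$|c|\le\mu^\circ,\qquad\log|\mathcal C_L|\ge e^{(R-\eta)L},\qquad\int\frac{(cW-c'W)^2}{\mu^\circ W}\,dm\ge e^{-(E+\eta)L}\tag{5}$$
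for all distinct $c,c'\in\mathcal C_L$.

The first construction uses parities.

**Lemma 6.** *For $\alpha\in(0,1)$, the pair*
$$R=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha),\qquad E=-\alpha\log v$$
*is admissible, with $f^\circ=0$.*

*Proof.* Let $j=\lfloor\alpha L\rfloor$ and $d=\binom Lj=e^{(R+o(1))L}$. For signs $\sigma=(\sigma_A)_{|A|=j}$, put
$$c_\sigma=2^{-L}(4Ld)^{-1/2}\sum_{|A|=j}\sigma_A\chi_A.$$
By Hoeffding's inequality and a union bound, the condition $|c_\sigma|\le2^{-L}$ fails for a fraction at most $2^{L+1}e^{-2L}$ of the sign vectors. Apply (F1) to the remaining vectors.

Here $\mu^\circ W=1$. The functions $(2^{-L}\chi_A)W=\prod_{i\in A}y_i$ are orthogonal in $L^2(m^L)$, with squared norm $v^j$. The integral in (5) is therefore at least $v^j/(4L)$. ∎

The second construction uses codes. A stationary measure does not record where its codewords begin, so we must control every alignment of the code with the data.

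**Lemma 7.** *Let $0<t\le1$, $\Lambda=\int(1+u)^{1+t}dm$, and $dm_t=\Lambda^{-1}(1+u)^{1+t}dm$. Then the pair*
$$R=\int\log(1+u)\,dm_t,\qquad E=tR-\log\Lambda$$
*is admissible.*

*Proof.* The number $E$ is the relative entropy of $m_t$ with respect to $(1+u)\,dm$, so $E\ge0$. Since $\Lambda>1$, it follows that $R>0$. Note that $\log(1+u)$ has finite variance under $m_t$.

By the *tilted output* of a word $x$ we mean the sequence $(x_iU_i)_i$, where the $U_i$ are independent with law $m_t$. Its density is $\Lambda^{-|x|}W(y\mid x)^{1+t}$.

*Step 1: the code.* Consider a list $x^1,\dots,x^{n_\ell}$ of $n_\ell=\lceil e^{R\ell}\rceil$ words of length $\ell$, with repetitions allowed. Let $\pi$ be its empirical distribution. For $y\in\mathcal U^{2\ell}$ define
$$\xi(y)=\log\Bigl(1+\sum_{j=0}^{\ell-1}\pi W(y_{j+1}^{j+\ell})\Bigr).$$
Let $A,A'$ be independent uniform indices, and let $Y$ be the tilted output of $x^Ax^{A'}$. We claim that some list satisfies $\mathbb E\,\xi(Y)\le C\sqrt\ell$.

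Choose the words independently and uniformly. The event $A=A'$ contributes at most $2\ell/n_\ell$ to the expectation. On its complement, expand the sum in $\xi$ as
$$n_\ell^{-1}\sum_{j,a}W(Y_{j+1}^{j+\ell}\mid x^a).$$
The contribution of $(j,a)=(0,A)$ is at most $\exp\bigl(\sum_{i\le\ell}\log(1+U_i)-R\ell\bigr)$.

For every other pair $(j,a)$, the signs $x^a_i\,(x^Ax^{A'})_{i+j}$, for $1\le i\le\ell$, are independent and fair. This is clear if $a\notin\{A,A'\}$. Otherwise they are products of pairs of entries of the fair sequence $x^Ax^{A'}$ at a fixed nonzero distance, and these pairs form a graph without cycles. Hence the corresponding factor $W$ has mean one.

Using $\log(1+z+z')\le\log(1+z)+\log(1+z')$ and Jensen's inequality, we obtain
$$\mathbb E\,\xi(Y)\le\frac{2\ell}{n_\ell}+\log2+\mathbb E\Bigl|\sum_{i\le\ell}\log(1+U_i)-R\ell\Bigr|+\log(1+\ell)\le C\sqrt\ell.$$
This proves the claim. Given $\eta>0$, we fix $\ell$ and a list such that $\mathbb E\,\xi(Y)<\eta\ell$ and $\log(1+\ell)\le\eta\ell$. Constants may now depend on these choices.

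*Step 2: the potential.* For a word $x$, let
$$\Gamma(x)=\max_{\mathcal I}\prod_{I\in\mathcal I}2^\ell\pi(x_I),$$
where $\mathcal I$ runs over families of disjoint intervals of length $\ell$ inside $x$. The empty family is allowed, so $\Gamma\ge1$. A cut splits at most one interval, and therefore
$$\Gamma(x)\Gamma(x')\le\Gamma(xx')\le2^\ell\,\Gamma(x)\Gamma(x').$$

Choose an integer $b\ge\ell/\eta$ and put $f^\circ(x)=b^{-1}\log\Gamma(x_0^{b-1})$. Cut a word into blocks of length $b$, and average over the $b$ possible offsets. This gives
$$\Bigl|\sum_{i=0}^{L-1}f^\circ(S^ix)-\log\Gamma(x_0^{L-1})\Bigr|\le\eta L+C.$$

Let $L=k\ell$, and divide $[1,L]$ into $k$ consecutive blocks of length $\ell$. A family $\mathcal I$ has at most one interval starting in each block. There are thus at most $(1+\ell)^k\le e^{\eta L}$ families, and so
$$1\le2^{-L}\sum_{x\in\{\pm1\}^L}\Gamma(x)\le e^{\eta L}.$$
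The Gibbs property now gives, on words of length $L$,
$$C^{-1}e^{-3\eta L}\,2^{-L}\Gamma\le\mu^\circ\le Ce^{2\eta L}\,2^{-L}\Gamma.$$
Put $\Omega=e^{4\eta L}$ and $p^\circ=\mu^\circ W$. For large $L$ we conclude that
$$\pi^{\otimes k}\le\Omega\,\mu^\circ,\qquad p^\circ(y)\le Ce^{2\eta L}\exp\sum_{i=1}^{k-1}\xi\bigl(y_{(i-1)\ell+1}^{(i+1)\ell}\bigr).\tag{6}$$
For the second inequality, we bounded $(2^{-L}\Gamma)W$ by $\sum_{\mathcal I}\prod_{I\in\mathcal I}\pi W(y_I)$ and grouped the intervals by their starting blocks.

*Step 3: decoding sets.* For $a\in\{1,\dots,n_\ell\}^k$, let $x^a$ be the corresponding concatenation of codewords. The number $d$ of these indices satisfies $e^{RL}\le d\le e^{(R+\eta)L}$. Define
$$O_a=\bigl\{y:\ e^{(R-\eta)L}\le W(y\mid x^a)\le e^{(R+\eta)L},\ \ p^\circ(y)\le\Omega\bigr\}.$$

Let $a$ be uniform, and let $Y$ be the tilted output of $x^a$. The terms $\xi$ in (6) then form a stationary one-dependent sequence. By the law of large numbers, $\mathbb P(Y\in O_a)\to1$. So for large $L$, at least $d/2$ indices $a$ satisfy $\mathbb P(Y\in O_a\mid a)\ge1/2$. Call these indices *good*. For a good index, undoing the tilt gives
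$$\beta_a:=\int_{O_a}W(y\mid x^a)\,dm\ge\tfrac12\Lambda^Le^{-t(R+\eta)L}\ge\Omega^{-1}e^{-EL}.$$

Put $\phi_a=\beta_a^{-1}\mathbf 1_{O_a}$. On $O_a$ we have $W(y\mid x^a)\ge d/\Omega$ and $p^\circ\le\Omega$. Hence
$$\int\phi_a\,p^\circ\,dm\le\Omega^2/d.$$
By (6), we also have $\sum_aW(y\mid x^a)\le d\,\Omega\,p^\circ(y)$. This has two consequences.

First, no point lies in more than $\Omega^3$ of the sets $O_a$. The function $\Phi=\sum_{a\text{ good}}\phi_a$ therefore satisfies $\Phi\le\Omega^4e^{EL}$, and so
$$\int\Phi^2p^\circ\,dm\le\Omega^6e^{EL}.\tag{7}$$
Second, the nonnegative matrix
$$\mathsf A(a,a')=\int\phi_a(y)\,W(y\mid x^{a'})\,dm,$$
indexed by the good indices, has unit diagonal and row sums at most $\Omega^3$.

*Step 4: expurgation.* Let $d'\ge d/2$ be the number of good indices. Keep each of them independently with probability $z=1/(4\Omega^3)$. The expected sum of the off-diagonal entries among the kept indices is at most $z^2d'\Omega^3=zd'/4$.

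Discard each kept index whose off-diagonal column sum, over the kept rows, exceeds $1/2$. On average at least $zd'/2$ indices remain. Hence there is a set $\mathcal K$ of at least $d/(16\Omega^3)$ good indices on which all off-diagonal column sums are at most $1/2$. The restricted matrix satisfies $\|\mathsf Aw\|_1\ge\frac12\|w\|_1$.

For $\sigma\in\{\pm1\}^{\mathcal K}$, put
$$c_\sigma=(d\,\Omega)^{-1}\sum_{a\in\mathcal K}\sigma_a\mathbf 1_{\{x^a\}}.$$
Then $|c_\sigma|\le\Omega^{-1}\pi^{\otimes k}\le\mu^\circ$. Select sign vectors by (F1). For two distinct selected vectors,
$$\int\Phi\,|c_\sigma W-c_{\sigma'}W|\,dm\ge\frac{\|\mathsf A(\sigma-\sigma')\|_1}{d\,\Omega}\ge\frac{|\mathcal K|}{4d\,\Omega}\ge\frac1{64\,\Omega^4}.$$
By (7) and the Cauchy–Schwarz inequality, the integral in (5) is at least $64^{-2}\Omega^{-14}e^{-EL}$. Thus (5) holds for large $L$ with $57\eta$ in place of $\eta$. Since $\eta$ was arbitrary, the lemma follows. ∎

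A small change in a potential affects all marginals nonlinearly, and these effects could mask the separation in (5). The next lemma avoids this by prescribing the marginals directly, one length at a time.

**Lemma 8.** *If $(R,E)$ is admissible and $0<s<R/(E+r\log2)$, then some regular family satisfies $\mathrm{Pack}(s)$. If the pair is admissible with $f^\circ=0$, then the norm of the family can be made arbitrarily small.*

*Proof.* Choose $\eta>0$ such that $(R-\eta)/\Delta>s$, where $\Delta=E+r\log2+4\eta$. Take $f^\circ$, $\mu^\circ$, $\ell$ and $\mathcal C_L$ from Definition 3. The measure $\mu^\circ$ is a Markov chain of finite order. Let $L_0$ be a large integer exceeding that order, and let $\mathcal L$ be the set of multiples of $\ell$ that are at least $L_0$. Put
$$\Theta=\prod_{L\in\mathcal L}\mathcal C_L,$$
with the product topology. Let $\lambda$ be the product of the uniform measures. We set $\theta_L=0$ for $L\notin\mathcal L$.

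*Construction of the measures.* Let $\mu_\theta=\mu^\circ$ on words of length at most $L_0+1$. For $L\ge L_0$, $x\in\{\pm1\}^L$ and $a,a'\in\{\pm1\}$, define recursively
$$\mu_\theta(axa')=\frac{\mu_\theta(ax)\,\mu_\theta(xa')}{\mu_\theta(x)}+(\kappa e^{-\eta})^L\,aa'\,\theta_L(x).\tag{8}$$
The last term vanishes when summed over $a$ or over $a'$. So (8) defines a stationary probability measure, provided that all values are positive. We prove positivity by induction, together with the bound
$$|g^\theta_{L+2}|\le(\kappa e^{-\eta/2})^L\qquad(L\ge L_0),\tag{9}$$
where the $g^\theta_k$ are the interactions of $\mu_\theta$ in (2).

Assume that $\sum_{L\ge L_0}\kappa^L\le\eta/10$. The interactions of $\mu^\circ$ vanish at lengths $L_0+2$ and above. Hence on words of any length $n$ already treated,
$$\frac{\mu_\theta(x)}{\mu^\circ(x)}=\exp\sum_{|I|\ge L_0+2}g^\theta_{|I|}(x_I)\in\bigl[e^{-\eta n/10},e^{\eta n/10}\bigr].\tag{10}$$
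The first term in (8) is therefore at least $c\,e^{-3\eta L/10}\mu^\circ(x)$, with $c$ independent of $L_0$. Since $|\theta_L|\le\mu^\circ$, the ratio of the second term to the first has absolute value at most $C(\kappa e^{-7\eta/10})^L$. If $L_0$ is large, this is at most $\frac12(\kappa e^{-\eta/2})^L$. Positivity and (9) follow.

*Regularity.* Let
$$f_\theta(x)=f^\circ(x)+\sum_{L\ge L_0}g^\theta_{L+2}(x_{I_L}),\qquad I_L=\Bigl[-\Bigl\lfloor\tfrac{L+1}2\Bigr\rfloor,\Bigl\lceil\tfrac{L+1}2\Bigr\rceil\Bigr].$$
By (9), the $L$th term has $C^r$ norm at most $Ce^{-\eta L/2}$. It depends on finitely many coordinates of $\theta$. Thus the family is regular, and $\sup_\theta\|f_\theta-f^\circ\|_r\to0$ as $L_0\to\infty$.

The sum in (10) differs from a Birkhoff sum of $f_\theta-f^\circ$ by at most $\sum_kk\|g_k^\theta\|_\infty<\infty$. Hence $\mu_\theta$ is the Gibbs measure of $f_\theta$.

*Separation.* Suppose that $\theta'$ and $\theta''$ first differ in coordinate $L$. By (8), their densities on $L+2$ observations satisfy the exact identity
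$$(p_{\theta'}-p_{\theta''})(y_0^{L+1})=4(\kappa e^{-\eta})^L\,y_0y_{L+1}\,(\theta'_L-\theta''_L)W(y_1^L).$$
By (10), both densities are at most $4e^{\eta L/10}\mu^\circ W(y_1^L)$. Using (5), we obtain for large $L$ that
$$H_{L+2}^2(\theta',\theta'')\ge v^2(\kappa e^{-\eta})^{2L}e^{-\eta L/10}e^{-(E+\eta)L}\ge e^{-\Delta L}.\tag{11}$$

Given a small $\epsilon$, let $N=\lceil\log^3(1/\epsilon)\rceil$. Let $L$ be the largest element of $\mathcal L$ with $e^{-\Delta L}>12N\epsilon$. Then $L\sim\Delta^{-1}\log(1/\epsilon)$ and $\psi_N=o(\epsilon)$.

Fix $\theta$. By Lemmas 1 and 3(b), every $\theta'$ with $D(\theta':\theta)\le\epsilon$ satisfies $H_{L+2}^2(\theta',\theta)\le3N\epsilon$. By (11) and the triangle inequality, two such parameters cannot first differ in coordinate $L$. So once the lower coordinates of $\theta'$ are given, at most one value of $\theta'_L$ is possible. Therefore
$$\lambda\{\theta':D(\theta':\theta)\le\epsilon\}\le|\mathcal C_L|^{-1}\le\exp\bigl(-e^{(R-\eta)L}\bigr)\le\exp(-\epsilon^{-s}).\qquad∎$$

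*Proof of Proposition 5.* In Lemma 6, take $\alpha=v^{s_0}/(1+v^{s_0})$. Then $R-s_0E=\Psi_0(s_0)$, so (1) gives $R/(E+r\log2)=s_0$. Lemma 8 now proves the second assertion. It also proves the first when $s_*\le1$, since then $s_*=s_0$.

If $s_*>1$, take $t=1/s_*$ in Lemma 7. Then $R-s_*E=s_*\log\Lambda=\Psi(s_*)$, so $R/(E+r\log2)=s_*$. Apply Lemma 8 again. ∎

### 5.2. Upper bound

**Proposition 6.** *If $s>s_*$, then every regular family satisfies $\mathrm{Cov}(s)$. If $s>s_0$, then there is $M_0>0$ such that every regular family of norm at most $M_0$ satisfies $\mathrm{Cov}(s)$.*

The idea is to expand the long-range interactions into clusters. The observed density depends on each cluster weight only through a conditional expectation, to which Proposition 4 applies.

*Proof.* By Lemma 1, it suffices to partition $\mathcal G(M)$. Choose $s'\in(s_*,s)$. By (1), there is $\eta>0$ such that
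$$(\kappa e^{3\eta})^{2s'}e^{\Psi(s')}<1.\tag{12}$$
In particular, $\kappa e^{3\eta}<1$. Choose an integer $b\ge0$ with
$$2Me^{2M}\sum_{k>b}e^{-\eta k}\le\eta.\tag{13}$$
Call an interval *long* if its length exceeds $b$. Let $\delta$ be small and put $N=\lceil\log^3(1/\delta)\rceil$, so that $Nb\delta\le1$.

*Step 1: cluster expansion.* For $k>b$, put $z_k=\exp(g_k+M\kappa^k)-1$. Then $0\le z_k\le2Me^{2M}\kappa^k$. Define
$$w_L(x)=\sum_{\mathcal I}\prod_{I\in\mathcal I}z_{|I|}(x_I),$$
where $\mathcal I$ runs over sets of long intervals that have union $[1,L]$ and connected intersection graph.

The lengths in such a set add up to at least $L$, and $[1,L]$ contains at most $L$ intervals of each length. By (13),
$$0\le w_L\le(\kappa e^\eta)^L\prod_{k>b}\bigl(1+2Me^{2M}e^{-\eta k}\bigr)^L\le(\kappa e^{2\eta})^L.\tag{14}$$

In (2), expand the product of the factors $1+z_{|I|}(x_I)$ over long intervals, and group the intervals into connected components. For $x\in\{\pm1\}^N$ this gives
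$$\mu(x)=c_N\,e^{G(x)}\sum_{\mathcal J}\prod_{J\in\mathcal J}w_{|J|}(x_J),\qquad G(x)=\sum_{|I|\le b}g_{|I|}(x_I).\tag{15}$$
Here $\mathcal J$ runs over sets of disjoint subintervals of $[1,N]$, including the empty set. The constant $c_N$ does not depend on $\mu$.

*Step 2: fixing the short interactions.* Partition $\mathcal G(M)$ into at most $(C/\delta)^C$ classes, within each of which $g_1,\dots,g_b$ vary by at most $\delta$. Fix a class, and let $\bar G$ be the function $G$ of one of its members.

For $\mu$ in the class, let $\tilde\mu$ be given by (15) with $\bar G$ in place of $G$. Put $p=\mu W$ and $\tilde p=\tilde\mu W$. Then
$$e^{-Nb\delta}\le\tilde p/p\le e^{Nb\delta}.\tag{16}$$

*Step 3: averaging inside clusters.* For an interval $J$ of length $L\le N$, let $\partial J$ consist of its first $b$ and last $b$ sites, and let $J^\circ=J\setminus\partial J$. Every interval of length at most $b$ that meets $J^\circ$ lies inside $J$.

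Given boundary values $a$ on $\partial J$, let $\pi_{L,a}$ be the conditional law of $x_{J^\circ}$ under the weights $e^{\bar G}$. This law is common to all members of the class. Define
$$\bar w_{L,a}(y)=\mathbb E[w_L(a,X)\mid Y=y],\qquad X\sim\pi_{L,a}.$$
If $J^\circ$ is empty, then $\bar w_{L,a}$ is the number $w_L(a)$.

Fix $\mathcal J$, $y$, and the symbols outside the interiors $J^\circ$ for $J\in\mathcal J$. The weight $e^{\bar G(x)}W(y\mid x)$ then factorizes over these interiors. Consequently
$$\tilde p(y)=\sum_xc_N\,e^{\bar G(x)}W(y\mid x)F(x,y),\qquad F(x,y)=\sum_{\mathcal J}\prod_{J\in\mathcal J}\bar w_{|J|,x_{\partial J}}(y_{J^\circ}).\tag{17}$$

We also need to compare $\pi_{L,a}$ with $\mu$. By (13), $M\sum_{k>b}\kappa^k\le\eta/2$. By (2), the difference $\log\mu(x_{J^\circ})-\log\pi_{L,a}(x_{J^\circ})$ is therefore a constant plus a function bounded by $\eta L/2+C$. As both are probability distributions,
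$$\mu(x_{J^\circ})\le Ce^{\eta L}\,\pi_{L,a}(x_{J^\circ}).\tag{18}$$

*Step 4: counting.* Apply Proposition 4 and (F2) to the law $\pi_{L,a}$, with exponent $s'$ and accuracy $\delta(\kappa e^{3\eta})^{-L}$. In view of (14), the possible functions $\bar w_{L,a}$ split into sets of diameter at most $6\delta e^{-\eta L}$ in $L^2(\pi_{L,a}W\,dm)$. The logarithm of the number of sets is at most
$$\delta^{-2s'}\Bigl[(\kappa e^{3\eta})^{2s'}e^{\Psi(s')}\Bigr]^L\log(1+2/\delta).$$

Refine each class according to these sets, for all $L\le N$ and all $a$. There are at most $4^b$ values of $a$ for each $L$. By (12), the total number of cells is at most
$$\exp\bigl(C\delta^{-2s'}\log(1/\delta)\bigr).\tag{19}$$

*Step 5: diameters.* Let $\mu$ and $\mu'$ lie in one cell, and use primes for objects attached to $\mu'$. Put
$$\Delta(y)=\sum_{J\subset[1,N]}\sum_a\bigl|\bar w_{|J|,a}-\bar w'_{|J|,a}\bigr|(y_{J^\circ}).$$
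By (18) and Minkowski's inequality, the norm of $\Delta$ in $L^2((p+p')\,dm)$ is at most
$$CN\sum_Le^{\eta L/2}\,\delta e^{-\eta L}\le CN\delta.$$

View $F$ as a polynomial with one nonnegative variable for each interval $J$. Each partial derivative of $F$ is a sum of some of the terms of $F$, so it lies between $0$ and $F$. Hence $|\log F-\log F'|\le\Delta$, and therefore
$$\bigl(\sqrt F-\sqrt{F'}\bigr)^2\le(F+F')\Delta^2.$$
Summing over $x$ in (17) can only decrease Hellinger distance. It follows that
$$\int\bigl(\sqrt{\tilde p}-\sqrt{\tilde p'}\bigr)^2dm\le\int(\tilde p+\tilde p')\Delta^2\,dm\le CN^2\delta^2.$$
Together with (16), this gives $H_N\le CN\delta$.

By Lemma 3(c), the divergence rate within a cell is at most $C\delta^2\log^6(1/\delta)$. Since $s'<s$, this bound and (19) prove $\mathrm{Cov}(s)$.

For the second assertion, choose $s'\in(s_0,s)$, and choose $\eta$ so that (12) holds with $\Psi_0$. If $M$ is small, then (13) holds with $b=0$. The laws $\pi_{L,a}$ are then uniform, so Step 4 may use $\Psi_0$ in place of $\Psi$. By Lemma 1, we may take $M_0=M/C_r$. ∎

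## 6. Convergence of posterior distributions

We now turn the entropy estimates into statistical statements. Fix a regular family. For $j\ge1$, let $\Theta_j\subset\Theta$ be a set of least cardinality such that
$$\min_{\theta\in\Theta_j}D(\theta^*:\theta)\le2^{-j}\qquad\text{for all }\theta^*\in\Theta.$$
These sets are finite by Proposition 6. Take any fully supported probability measure $\Pi'$ on $\Theta$, and define
$$\Pi_0=\tfrac12\Pi'+\sum_{j\ge1}2^{-j-1}\,\mathrm{Unif}(\Theta_j).\tag{20}$$
In this section, $Z_n$ is the marginal likelihood for this prior.

**Lemma 9.** *Suppose that $\mathrm{Cov}(s)$ holds and that $a>s/(1+s)$. Then for every $\theta^*$, with $\mathbb P_{\theta^*}$-probability one,*
$$Z_n\ge e^{-n^a}p_{\theta^*}(Y_1^n)\qquad\text{for all large }n.$$

*Proof.* Let $\xi_n=\log(p_{\theta^*}(Y_1^n)/Z_n)$. Choose $j$ so that $2^{-j}$ is within a factor two of $n^{-1/(1+s)}$. In $Z_n$, keep only a point $\theta\in\Theta_j$ with $D(\theta^*:\theta)\le2^{-j}$. Lemma 3(a) gives
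$$\mathbb E_{\theta^*}\xi_n\le n2^{-j}+2B+\log\bigl(2^{j+1}|\Theta_j|\bigr)\le Cn^{s/(1+s)}.$$

The sequence $e^{-\xi_n}$ is a positive martingale with mean one. So $\xi_n$ is a submartingale whose negative part has mean at most one. By Doob's inequality,
$$\mathbb P_{\theta^*}\Bigl(\max_{k\le n}\xi_k>(n/2)^a\Bigr)\le Cn^{s/(1+s)-a}.$$
These bounds are summable along the powers of two. The Borel–Cantelli lemma completes the proof. ∎

**Proposition 7.** *Suppose that a regular family satisfies $\mathrm{Cov}(s)$.*

- *(a) The prior (20) attains every $\gamma<1/(1+s)$.*
- *(b) If the family also satisfies $\mathrm{Pack}(s')$, then it excludes every $\gamma$ with $\gamma s'>s/(1+s)$.*

*Proof.* (a) We may assume $\gamma>0$. Choose $a$ with $s/(1+s)<a<1-\gamma$. Fix $\theta^*$, and let
$$F_n=\{\theta:D(\theta^*:\theta)>n^{-\gamma}\},\qquad N=\lceil\log^3n\rceil.$$
Then $\psi_{N-1}$ decays faster than every power of $n$. By Lemma 3(c), for large $n$ we have $H_N^2(\theta^*,\theta)\ge cn^{-\gamma}$ on $F_n$.

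Take a partition given by $\mathrm{Cov}(s)$ with $\epsilon=n^{-1/(1+s)}$. It has at most $\exp(Cn^{s/(1+s)})$ cells. By Lemma 3(b), each cell has squared $H_N$-diameter at most $2N\epsilon+\psi_N=o(n^{-\gamma})$.

From $Y_1^n$, extract $k=\lfloor n/(2N)\rfloor$ blocks of length $N$ separated by gaps of length $N$. By (Mix), for large $n$ their joint law under any parameter is at most twice the product of their laws. Apply (F3) to each cell that meets $F_n$, and let $\phi_n$ be the maximum of the resulting tests. For large $n$,
$$\mathbb E_{\theta^*}\phi_n+\sup_{\theta\in F_n}\mathbb E_\theta(1-\phi_n)\le\exp(-cn^{1-\gamma}/N).$$

By Lemma 9, almost surely for all large $n$,
$$\Pi_n(F_n\mid Y_1^n)\le\phi_n+e^{n^a}(1-\phi_n)\int_{F_n}\frac{p_\theta}{p_{\theta^*}}(Y_1^n)\,d\Pi_0(\theta).$$
The right side has expectation at most $\exp(n^a-cn^{1-\gamma}/N)$, which is summable. It therefore tends to zero almost surely.

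(b) Choose $a$ with $s/(1+s)<a<\gamma s'$, and let $\lambda$ be the measure in $\mathrm{Pack}(s')$. Given kernels $Q_n$, put
$$e_n(\theta^*)=\mathbb E_{\theta^*}\Bigl[Q_n\bigl(\{\theta:D(\theta^*:\theta)\le n^{-\gamma}\}\mid Y_1^n\bigr)\,\mathbf 1\{p_{\theta^*}\le e^{n^a}Z_n\}\Bigr].$$
Since $Z_n$ is a probability density, Fubini's theorem gives, for large $n$,
$$\int e_n\,d\lambda\le e^{n^a}\iint\lambda\{\theta^*:D(\theta^*:\theta)\le n^{-\gamma}\}\,Q_n(d\theta\mid y)\,Z_n(y)\,dm(y)\le\exp\bigl(n^a-n^{\gamma s'}\bigr).$$
Hence $\sum_ne_n(\theta^*)<\infty$ for $\lambda$-almost every $\theta^*$. For such a parameter, the random variable inside the expectation tends to zero almost surely. By Lemma 9, the indicator is almost surely equal to one for all large $n$. Thus the family excludes $\gamma$. ∎

*Proof of Theorem 1.* Since $\gamma s_*>s_*/(1+s_*)$, we can choose $0<s'<s_*<s$ with $\gamma s'>s/(1+s)$. Proposition 5 provides a regular family satisfying $\mathrm{Pack}(s')$. By Proposition 6, it also satisfies $\mathrm{Cov}(s)$. Apply Proposition 7(b). ∎

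*Proof of Theorem 2.* The prior (20) is fully supported and does not depend on $s$. By Propositions 6 and 7(a), it attains every $\gamma<1/(1+s)$, for every $s>s_*$. ∎

## 7. Potentials of small norm

It remains to treat families close to the fair coin and to compare the two exponents.

*Proof of Theorem 3.* For part 1, choose $s>s_0$ with $\gamma<1/(1+s)$. Then apply the second assertion of Proposition 6, followed by Proposition 7(a).

For part 2, choose $0<s'<s_0<s$ with $\gamma s'>s/(1+s)$. Proposition 5 provides families of arbitrarily small norm that satisfy $\mathrm{Pack}(s')$. Once the norm is small enough, they satisfy $\mathrm{Cov}(s)$ by Proposition 6. Apply Proposition 7(b).

For part 3, note first that if $v=1$, then $\Psi=\Psi_0=\log2$. If $2^r\ge1+v$, then both roots in (1) lie in $(0,1]$, where $\Psi=\Psi_0$. In these cases $\gamma_*=\gamma_0$.

Now suppose that $2^r<1+v<2$, so that $s_0>1$. Let $s>1$, and put
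$$a(\rho)=\tfrac12\bigl[(1+\rho)^{1+1/s}+(1-\rho)^{1+1/s}\bigr]=\sum_{j\ge0}\binom{1+1/s}{2j}\rho^{2j}.$$
The coefficients are positive, so $a(\rho)$ is a convex function of $\rho^2$. By Jensen's inequality, $e^{\Psi(s)}\ge a(\sqrt v)^s$.

Clarkson's inequality [7] states that
$$|z+z'|^q+|z-z'|^q\le2\bigl(|z|^p+|z'|^p\bigr)^{q-1}$$
for conjugate exponents $1<p\le2\le q$. Take $p=1+1/s$, $z=(1+\rho)/2$ and $z'=(1-\rho)/2$. This gives $a(\rho)^s\ge1+\rho^{1+s}$. Therefore
$$e^{\Psi(s)}\ge1+v^{(1+s)/2}>1+v^s=e^{\Psi_0(s)}.$$
At $s=s_0$ we obtain $\Psi(s_0)>s_0\,r\log2$. Hence $s_*>s_0$, and so $\gamma_*<\gamma_0$. ∎

## References

1. S. Arimoto. On the converse to the coding theorem for discrete memoryless channels. *IEEE Trans. Inform. Theory* 19, 1973.
2. A. Barron and N. Hengartner. Information theory and superefficiency. *Ann. Statist.* 26, 1998.
3. G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* 85, 1957.
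4. R. Bowen. *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*. Springer, 1975.
5. F. P. Calmon, M. Varia and M. Médard. An exploration of the role of principal inertia components in information theory. arXiv:1405.1472, 2014.
6. J.-R. Chazottes and E. Ugalde. On the preservation of Gibbsianness under symbol amalgamation. In *Entropy of Hidden Markov Processes and Connections to Dynamical Systems*. Cambridge University Press, 2011.
7. J. A. Clarkson. Uniformly convex spaces. *Trans. Amer. Math. Soc.* 40, 1936.
8. S. Ghosal, J. K. Ghosh and A. W. van der Vaart. Convergence rates of posterior distributions. *Ann. Statist.* 28, 2000.
9. S. Ghosal and A. W. van der Vaart. *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press, 2017.
10. Y. Han, T. Jiang and Y. Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454, 2024.
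11. M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inform. Theory* 52, 2006.
12. A. O. Lopes, S. R. C. Lopes and P. Varandas. Bayes posterior convergence for loss functions via almost additive thermodynamic formalism. arXiv:2012.05601, 2020.
13. A. Makur and Y. Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. *IEEE Trans. Inform. Theory* 64, 2018.
14. K. McGoff, S. Mukherjee and A. Nobel. Gibbs posterior convergence and the thermodynamic formalism. arXiv:1901.08641, 2019. Theorem numbers refer to this version.
15. K. McGoff, S. Mukherjee, A. Nobel and N. Pillai. Consistency of maximum likelihood estimation for some dynamical systems. *Ann. Statist.* 43, 2015.
16. Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. Springer, 2017.
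17. D. Ruelle. *Thermodynamic Formalism*, second edition. Cambridge University Press, 2004.
18. L. Su and S. Mukherjee. Large deviation asymptotics and Bayesian posterior consistency on stochastic processes and dynamical systems. arXiv:2106.06894, 2021.
19. C. Wu, M. Hosseini and N. Santhanam. Redundancy of unbounded memory Markov classes with continuity conditions. arXiv:1802.00136, 2018.
20. Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27, 1999.
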